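# Levels versus Range: The Message Complexity of Multiscale Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale gossip algorithm of Tsianos and Rabbat uses two resources, $k$ synchronized levels and routes of up to $R$ hops. This paper determines what these resources are worth. We consider all schemes in which disjoint groups run randomized pairwise averaging to accuracy $\epsilon$ at each level, nodes may reweight their values between levels, and one node broadcasts the result. The groups, overlays and clock rates are arbitrary. On grids whose side is a power of two, and on random geometric graphs with radius a large constant times the connectivity radius, we find the order of the optimal cost for every fixed $k$ and every $R$. We also find it for all $k\ge C\log\log n$, where on the grid it is $\Theta\big((n+n^{3/2}/(kR)^2)\log\epsilon^{-1}\big)$. A simple scheme with $O(\log\log n)$ levels needs $O(n\log\epsilon^{-1})$ messages and routes of $O(n^{1/4})$ hops. This improves both the $O(n\log\log n\log\epsilon^{-1})$ cost and the $O(n^{1/3})$ range of the original algorithm. Linear cost requires $\Omega(\log\log n)$ levels. On the grid it also requires range $\Omega(n^{1/4})$ if values are reweighted only at the start and by bounded factors.

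## I. Introduction

In a network of battery-powered radios, the price of a computation is largely the number of transmissions it takes. The usual test problem is distributed averaging: node $v$ holds a number $x_v$, and all $n$ nodes must learn the mean $x_{\rm av}$. Randomized gossip solves it with one primitive, in which two nodes wake up at a random time and replace their values by the average of the two. The primitive needs no schedule, but in planar networks it is slow. Gossip between neighbours on a grid takes order $n^2$ messages [2].

Tsianos and Rabbat [1] showed that the same primitive becomes almost linear when it is used hierarchically. Small cells gossip first, their representatives then gossip within larger cells, and so on. With $\Theta(\log\log n)$ levels and routes of $O(n^{1/3})$ hops, the cost is $O(n\log\log n\log\epsilon^{-1})$. They stress short routes as an advantage over path averaging [4], and they justify their subdivision exponent $2/3$ within the family of square cells with grid overlays.

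Each level is a point at which the network must synchronize, and each long route is a chance to lose a packet. This suggests the question studied here. *Given $k$ levels and range $R$, how few messages can any multiscale gossip scheme use?* We keep the primitive of [1], its reweighting step and a final broadcast, and we optimize over everything else.

Our main contribution is a formula for the order of the optimum, for every fixed $k$ and every $R$, with matching constructions and lower bounds. On the grid, omitting the factor $\log\epsilon^{-1}$, its two extremes are
$$n^{1+\frac1{2^{k+1}-2}}\quad\text{for unrestricted range},\qquad n^{\frac32+\frac1{4\cdot3^{k-1}-2}}\quad\text{for }R=1 .$$
The base $3$ comes from groups that are not cells. They are combs with long handles, which carry the partial results to a few common rows before the next level starts.

We also treat many levels. On the grid, if values are reweighted only at the start and by bounded factors, the optimum over any number of levels is $\Theta(n+n^{3/2}/R^2)$. The critical range is therefore $n^{1/4}$. With free reweighting and $k\ge C\log\log n$, levels and range are interchangeable, and only the product $kR$ matters.

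Section II defines the problem and reviews earlier work. Section III gives the constructions, Section IV the results and Section V the proofs. Sections VI and VII compare exponents and discuss practical points, and Section VIII concludes.

## II. Background and Problem Definition

We count single-hop, point-to-point transmissions. Let $d(u,v)$ be the hop distance. An *exchange* replaces the values at $u$ and $v$ by their mean and costs $2d(u,v)$. Broadcasting one value costs $n-1$.

**Networks.** Each node $u$ lies in a *box* $\pi(u)\in\{0,\dots,L-1\}^2$, where $L\ge2$ is a power of two. For a constant $C_0\ge1$ we assume the following.

- **(N1)** Either every box holds exactly one node, or every box holds between $2$ and $C_0n/L^2$ nodes.
- **(N2)** Distinct nodes with $\|\pi(u)-\pi(v)\|_1\le1$ are neighbours, and neighbours satisfy $\|\pi(u)-\pi(v)\|_1\le C_0$.

The $L\times L$ grid qualifies, with $L=\sqrt n$. So does, with high probability, the random geometric graph on the unit square with radius $r_n=\sqrt{c_1\log n/n}$, for a large enough constant $c_1$. To see this, let $L$ be the least power of two above $\sqrt5/r_n$ and apply Chernoff's bound to the box populations. In this case $L=\Theta(\sqrt{n/\log n})$.

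Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $C_0$. Put $\ell_0=L/\sqrt n\le1$. By (N1) and (N2),
$$\#\{v: d(u,v)\le\tau\}\le\max\{1,\;C\tau^2/\ell_0^2\}.\tag{1}$$
We fix a constant $\eta\in(0,1/4]$ such that fewer than $n/2$ nodes lie within $\eta L$ hops of any node.

**Randomized gossip on a group.** Each pair of nodes in a set $B$ performs exchanges at the ticks of an independent Poisson clock of rate $w_{uv}\ge0$. The pairs with positive rate form the *overlay*, which we assume connected. Let $\mathcal L$ be its weighted Laplacian. The *gap* $\lambda_B$ is the second smallest eigenvalue of $\mathcal L$, and the *cost rate* is $\mathcal C(B)=\sum_{\{u,v\}}2w_{uv}d(u,v)$.

As in [1], [2], a run of duration $t$ has *accuracy* $\epsilon$ if $\Pr(\|x(t)-\bar x\mathbf 1\|>\epsilon\|x\|)\le\epsilon$ for every input $x$, where $\bar x$ is the mean of $x$. We have
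$$\mathbb E\,x(t)=e^{-t\mathcal L/2}x,\qquad \mathbb E\|x(t)-\bar x\mathbf 1\|^2\le e^{-\lambda_Bt/2}\|x\|^2 .$$
By Markov's inequality, $\lambda_Bt\ge6\log\epsilon^{-1}$ suffices for accuracy $\epsilon$. Conversely, taking $x$ to be an eigenvector for $\lambda_B$ shows that accuracy $\epsilon$ forces $e^{-\lambda_Bt/2}\le2\epsilon$. For $\epsilon\le1/4$ this gives $\lambda_Bt\ge\log\epsilon^{-1}$. These are the standard estimates of [2].

**Schemes.** Let $k\ge1$ and $1\le R\le2L$ be integers. The value $R=2L$ imposes no restriction. A *$(k,R)$-scheme* consists of:

- for each level $j=1,\dots,k$, a partition of the nodes into groups, singletons allowed, each with an overlay whose edges have at most $R$ hops;
- fixed diagonal reweighting matrices $A_0,\dots,A_k$;
- an output node $o$.

Levels are numbered in the order in which they run. If $W_j$ is the random matrix of level $j$, the value broadcast is
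$$y=(A_kW_kA_{k-1}\cdots A_1W_1A_0x)_o.\tag{2}$$
Let $\Pi_j$ replace the values in each level-$j$ group by their mean. The scheme is *valid* if (2), with each $W_j$ replaced by $\Pi_j$, equals $x_{\rm av}$ for every $x$. It is *normalized* if every non-singleton group has gap at least $1$. It is *plain* if the entries of $A_0$ lie in $[0,C_0]$ and $A_1=\dots=A_k=I$. Its cost rate is the sum of the cost rates of its groups. Define
$$M(k,R)=\inf\{\text{cost rate of a valid normalized }(k,R)\text{-scheme}\}.$$

Suppose every group must be run to accuracy $\epsilon\le1/4$, which is the convention of [1, Theorem 1]. By the estimates above, the least expected number of transmissions of a valid scheme lies between $M(k,R)\log\epsilon^{-1}$ and $6M(k,R)\log\epsilon^{-1}+n$. Our task is therefore to find $M(k,R)$. We say that the *final accuracy* is $\delta$ if $\Pr(\sqrt n\,|y-x_{\rm av}|>\delta\|x\|)\le\delta$ for every $x$.

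**Earlier work.** One-level schemes include neighbour gossip [2] and geographic gossip [3], whose cost rates on random geometric graphs are of order $n^2/\log n$ and $n^{3/2}/\sqrt{\log n}$. The algorithm of [1] belongs to our class, except that its final value is disseminated from several nodes. Its bounds for $R=O(n^{1/3})$ are $O(n^{1+(2/3)^{k-1}})$ for fixed $k$ and $O(n\log\log n)$ for $k=\Theta(\log\log n)$.

Other accelerations change the primitive. Path averaging [4] has linear cost, but averages all nodes along routes of order $L$ hops. Lifted chains [7] add memory. Narayanan [5] uses a hierarchy of depth about $\log\log n$ with non-convex updates, and Nokleby et al. [6] use a hierarchy with cooperative wireless transmission. We know of no earlier lower bound for general multilevel gossip schemes.

For unrestricted range our problem resembles that of finding a shortest spanning tree of bounded depth. The exponent $1/(2^{k+1}-2)$ appears for that problem in the work of Clementi et al. [8], and a depth threshold of $\log_2\log n$ appears for random edge weights in [9]. The range constraint is what produces the new behaviour here.

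We use one result from elsewhere, due to Gollin et al. [10, Corollary 1.2].

> **Sharing bound.** Put unit mass at a vertex $o$ of a connected graph $H$, and repeatedly equalize the mass on connected vertex sets. Then the mass at $v$ never exceeds $1/(d_H(o,v)+1)$.

## III. Multiscale Gossip with Combs and Streets

Choose one node in each box, call it a *site*, and identify it with the coordinates of its box. For a power of two $a$, an *$a$-cell* is an aligned square of $a\times a$ boxes. Its *corner* is its site with the smallest coordinates.

Let $s$ be the largest power of two with $2(s-1)\le R$, so that $R/4<s\le\min\{R,L\}$. Two nodes are within $R$ hops if they lie in one $s$-cell, or if their boxes differ by $s$ in one coordinate and agree in the other. The corners of the $s$-cells are called *hubs*.

### A. The comb scheme

This scheme is intended for few levels. Given a budget $K\ge n$ per level, put $\kappa=K/L^2$ and $\Lambda=\kappa R^2$, and define
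$$F(\ell)=\min\big\{\kappa\ell^2,\ \sqrt{\kappa R}\,\ell,\ \Lambda^{2/3}\ell^{1/3}\big\},\qquad \ell_j=F(\ell_{j-1}).\tag{3}$$
Roughly, $\ell_j$ is the largest distance over which values can be gathered in $j$ levels. We take $K$ large enough that $\ell_k\ge L$. Let $a_0=\ell_0$, and for $j\ge1$ let $a_j$ be the largest power of two not exceeding $\min\{L,\ell_j\}$. Lemma 1 below shows that $1\le a_1\le\dots\le a_k=L\le\Lambda$.

**Algorithm 1 (CombGossip).**

1. Every node divides its value by $n$ and becomes a *leader*.
2. For $j=1,\dots,k$:
   - Form the level-$j$ groups described below, each with one new leader.
   - Run randomized gossip in each group.
   - Each new leader multiplies its value by the size of its group. Every other node multiplies its value by zero.
3. The last leader broadcasts its value.

If $a_j\le s$, a group consists of the current leaders in an $a_j$-cell. Its new leader is the corner of the cell.

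If $a_j>s$, write $a=a_j$ and let $h=h_j$ be the largest power of two not exceeding
$$\min\{L,\ a^2/s,\ \Lambda^{1/3}a^{2/3}\}.\tag{4}$$
Then $h\ge a$. Tile the boxes by aligned strips of width $a$ and height $h$, and use coordinates $(\xi,\zeta)\in[0,a)\times[0,h)$ in each strip. A strip is a stack of $a$-cells numbered $i=0,\dots,h/a-1$, and $is<a$ by (4). Call a row of hubs of the network *occupied* if it contains a current leader. Group $i$ of the strip consists of:

- its *spine*, the hubs of the strip with $\xi=is$ and $\zeta\ge ia$;
- its *teeth*, the hubs of cell $i$ that have $\xi>is$ and lie on occupied rows;
- the current leaders in cell $i$ that are not hubs.

The lowest hub of the spine is the *root* of the group, and the highest is its new leader.

A hub $(\xi,\zeta)$ can belong only to group $\min\{\xi/s,\lfloor\zeta/a\rfloor\}$, and it does belong to that group if its row is occupied. Hence the groups are disjoint and cover the current leaders. With exact averaging the sum of the leaders' values is preserved. Since $a_k=L$, the last level has one leader, so the scheme is valid.

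The purpose of the long spines is that all new leaders lie on only $L/h$ rows. The next level therefore needs few relays to connect them.

### B. The street scheme

This scheme is plain. Each node first multiplies its value by $L^2/n$ times the population of its box; on the grid this factor is $1$. At the first level the groups are the boxes. The mean of the resulting $L^2$ box values is $x_{\rm av}$.

For $a\le s$, let $S(a)$ be the set of corners of $a$-cells. For $a>s$, let $S(a)$ be the set of hubs with at least one coordinate divisible by $a$, a pattern like a street map. The sets $S(a)$ decrease as $a$ grows, and all $a$-cells contain equally many nodes of $S(a)$.

To reach a top side $L'=2^P\le L$, start from $e=0$ and, while $e<P$, replace $e$ by
$$e'=e+1+\big\lfloor\min\{e,P-e\}/4\big\rfloor\le P.\tag{5}$$
Each step is one level. With $a=2^e$ and $a'=2^{e'}$, its groups are the intersections of $S(a)$ with the $a'$-cells. By induction, exact averaging leaves every node of $S(a')$ with the mean of the box values over its $a'$-cell. For $L'=L$, with output at the corner of the network, the scheme is valid.

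The clock rates of both schemes are given by Lemma 2 below.

## IV. Main Results

All statements concern networks satisfying (N1) and (N2). For integers $p,q,r\ge0$, not all zero, put
$$N_{pqr}=2^{p+1}+q+2\cdot3^r-4,\qquad K_{pqr}=L^2\left(\frac{(n/L^2)^{2^p}\,L^{2\cdot3^r}}{R^{\,q+4(3^r-1)}}\right)^{1/N_{pqr}},$$
and let $K^*=\max\{n,\ \max_{p+q+r=k}K_{pqr}\}$.

**Theorem 1.** *For all $k$ and $R$,*
$$c\,k^{-2}K^*\le M(k,R)\le C\,k\,K^*.$$
*In particular, on the grid, for fixed $k$ and $R=\Theta(n^\rho)$ with $0\le\rho\le1/2$, we have $M(k,R)=\Theta(n^{\theta_k(\rho)})$ as $n\to\infty$, where*
$$\theta_k(\rho)=1+\max_{p+q+r=k}\frac{3^r-\big(q+4(3^r-1)\big)\rho}{2^{p+1}+q+2\cdot3^r-4}.\tag{6}$$

For $k=1$ on random geometric graphs, the cases $R=1$ and $R=2L$ recover the orders found in [2] and [3]. The next two theorems concern a growing number of levels.

**Theorem 2.**

1. *The least cost rate of a valid normalized plain scheme of range $R$, with any number of levels, is $\Theta(n+L^3/R^2)$. The street scheme attains this order with $O(\log\log n)$ levels.*
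2. *Consider any procedure that multiplies the inputs by fixed factors in $[0,C_0]$, performs finitely many exchanges of range $R$, and broadcasts the value of a fixed node. The exchanges may be chosen at random and may depend on the data. If the final accuracy is $1/4$, then on some input the expected number of transmissions is $\Omega(n+L^3/R^2)$.*

Thus plain schemes can have cost rate $O(n)$ exactly when $R=\Omega(\sqrt{L^3/n})$. This threshold is $n^{1/4}$ on the grid and $n^{1/4}(\log n)^{-3/4}$ on random geometric graphs.

**Theorem 3.**

1. *If $k\ge C\log\log n$, then $M(k,R)=\Theta\big(n+L^3/(kR)^2\big)$.*
2. *For all $k$ and $R$, $M(k,R)\ge c\,L\sqrt n\;n^{1/(2^{k+1}-2)}$.*

By part 2, cost rate $O(n)$ requires $k\ge\log_2\log n-O(1)$ on the grid, and $k\ge(1-o(1))\log_2\log n$ on random geometric graphs.

The last two theorems relate $M(k,R)$ to the final accuracy.

**Theorem 4.** *In the schemes constructed for Theorems 1–3, running every group to accuracy $\epsilon\le1/(kn)$ gives final accuracy $Ckn^{3/2}\epsilon$.*

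So for $k\le n$, these schemes reach any final accuracy $\delta\le1/n$ with an expected number of transmissions equal to $O(\log\delta^{-1})$ times their cost rate.

**Theorem 5.** *Fix a network and any $(k,R)$-scheme, with no assumption on validity or gaps, and let $\gamma>0$. Suppose that for an unbounded set of times $t$, running each level for time $t$ gives final accuracy $e^{-\gamma t}$. Then the cost rate of the scheme is at least $\gamma M(k,R)/k$.*

## V. Analysis

### A. Proof of Theorem 1

We first solve the recursion (3), and then bound the cost rate of a single group from above and from below.

**Lemma 1.** *For $K\ge n$ we have $\ell_0\le1\le\ell_1\le\ell_2\le\dots\le\Lambda$. Moreover, $\ell_k\ge L$ if and only if $K\ge K^*$.*

*Proof.* Since $\kappa\ell_0^2=K/n\ge1$ and $\ell_0\le1$, we have $\Lambda\ge\kappa\ge1$, and each of the three terms of $F(\ell_0)$ is at least $1$. Also $\ell\le F(\ell)\le\Lambda$ for $\ell\in[\ell_0,\Lambda]$. This proves the first claim.

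Call the three terms $F_1,F_2,F_3$. They are increasing, so $\ell_k\le F_3^rF_2^qF_1^p(\ell_0)$ whenever $p+q+r=k$, where powers denote iteration. Their exponents $2,1,1/3$ decrease, so along a nondecreasing sequence the minimum in (3) is attained by $F_1$, then by $F_2$, then by $F_3$. Hence equality holds for some triple. Finally,
$$\big(F_3^rF_2^qF_1^p(\ell_0)\big)^{3^r}=\Lambda^{3^r-1}(\kappa R)^{q/2}\kappa^{2^p-1}\ell_0^{2^p},$$
and this is at least $L^{3^r}$ exactly when $K\ge K_{pqr}$. ∎

The next lemma is the canonical-path argument [11].

**Lemma 2.** *Suppose each $u\in B$ is joined to a common root by a path in $B$ with $m_u$ edges, each of at most $R$ hops, and with total length $d_u$ hops. Then $B$ has an overlay of range $R$ with gap at least $1$ and cost rate $2\sum_um_ud_u$.*

*Proof.* Let $P_u$ be the path of $u$, and give the edge $e$ the rate $\sum_{u:\,e\in P_u}m_u$. The cost rate is as stated. By Cauchy–Schwarz,
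$$\sum_u(x_u-\bar x)^2\le\sum_u(x_u-x_{\rm root})^2\le\sum_um_u\sum_{\{v,v'\}\in P_u}(x_v-x_{v'})^2=x^T\mathcal Lx.\qquad∎$$

Put $\phi(\tau)=\tau+\tau^2/R$.

**Lemma 3.** *A group $B$ of range $R$ and gap at least $1$ has a centre $z_B\in B$ with*
$$\Phi(B):=\sum_{u\in B}\phi\big(d(u,z_B)\big)\le C\,\mathcal C(B).$$
*If $u\in B$, $d(u,z_B)\ge\tau$ and $0<\sigma\le\tau/2$, then the members of $B$ within $\sigma$ hops of $u$ contribute at least $\sigma\tau^2/(4R^2)$ to $\Phi(B)$. In particular, $\Phi(B)\ge\tau^3/(8R^2)$.*

*Proof.* Map each node $u$ to the vector $f(u)$ with the following coordinates: $2^{-1/2}\mathbb 1\{u=v\}$ for all nodes $v$; $\mathbb 1\{\pi_i(u)\ge m\}$ for $i=1,2$ and $1\le m<L$; and $\pi_i(u)/\sqrt R$ for $i=1,2$. For $u\ne v$,
$$\|f(u)-f(v)\|^2=1+\|\pi(u)-\pi(v)\|_1+\|\pi(u)-\pi(v)\|_2^2/R.$$
By (N2), this is at least $\phi(d(u,v))/2$, and it is at most $Cd(u,v)$ when $d(u,v)\le R$. Applying the gap inequality to each coordinate gives
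$$C\,\mathcal C(B)\ge\sum_{\{u,v\}}w_{uv}\|f(u)-f(v)\|^2\ge\frac1{2|B|}\sum_{z\in B}\sum_{u\in B}\|f(u)-f(z)\|^2.$$
Take $z_B$ to minimize the inner sum.

An overlay path from $u$ to $z_B$ has at least $\tau/R$ edges. Its first $\lfloor\sigma/R\rfloor+1\ge\sigma/R$ nodes lie within $\sigma$ hops of $u$. Each of them is at least $\tau/2$ hops from $z_B$, and so contributes at least $\tau^2/(4R)$. ∎

**Upper bound.** Run the comb scheme with $K=K^*$. We claim that
$$a_j\le4F(a_{j-1}).\tag{7}$$
If $a_{j-1}=L$, this holds because $F(L)\ge L$. Otherwise $\ell_{j-1}\le2a_{j-1}$, and we use $F(2\ell)\le4F(\ell)$. We now show, using Lemma 2, that every level has cost rate $O(K)$.

Suppose $a_j\le s$. There are $(L/a_{j-1})^2$ current leaders. Each reaches its corner by one edge of at most $2a_j$ hops. The cost rate is $O(L^2a_j/a_{j-1}^2)$, which is $O(K)$ by (7).

Suppose $a_j>s$. There are $(L/a_j)^2$ spines, and each has at most $h_j/s$ hubs, which we route straight down to the root. By (4), the spines cost
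$$O\big(L^2h_j^3/(a_j^2s^2)\big)=O(L^2\Lambda/R^2)=O(K).$$
A hub of a tooth is routed left to the spine and then down to the root, in at most $2a_j/s$ edges.

Leaders that are not hubs exist only if $a_{j-1}\le s$. If there is one, then every $s$-cell contains such a leader in the box at the same relative position. This follows from periodicity when $j\ge2$, and from (N1) when $j=1$. Choosing one such leader in each $s$-cell gives a second lattice of spacing $s$, disjoint from the hubs. A leader that is not a hub steps onto this lattice, follows it within its own $a_j$-cell to the $s$-cell of the root, and steps to the root. This also takes at most $2a_j/s$ edges.

Thus each group member outside the spines costs $O(a_j^2/R)$. It remains to count these members.

- If $a_{j-1}\le s$, they are all current leaders. They cost $O\big(L^2a_j^2/(Ra_{j-1}^2)\big)$ in total, which is $O(K)$ by (7).
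- If $a_{j-1}>s$, they are hubs on $L/h_{j-1}$ rows. They cost $O\big(L^2a_j^2/(R^2h_{j-1})\big)$ in total. By $a_j\le L\le\Lambda$, (7) and (4),
$$a_j^2\le16\Lambda\min\{L,\ a_{j-1}^2/s,\ \Lambda^{1/3}a_{j-1}^{2/3}\}\le32\Lambda h_{j-1}.$$
So the total is $O(L^2\Lambda/R^2)=O(K)$.

Summing over the levels gives $M(k,R)\le CkK^*$.

**Lower bound.** Take any valid normalized scheme. A singleton is its own centre and has $\Phi=0$. Add a level $0$ consisting of singletons. Let $\Phi_j$ be the sum of $\Phi(B)$ over level $j$, and let $\Phi=\sum_j\Phi_j$. By Lemma 3 it suffices to bound $\Phi$ from below.

Call the level-$k$ group containing $o$ *useful*. For $j<k$, call a level-$j$ group $B$ useful if it meets a useful group of level $j+1$, and fix an *exit* $u_B$ in such an intersection. Every input affects the output, so every level-$0$ group is useful. Following the exits from a node $v$ gives a chain
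$$\{v\}=B_0(v),\ B_1(v),\ \dots,\ B_k(v)\ni o.$$
Distinct groups of one level have distinct exits.

The groups together connect all nodes, so $\sum_B(|B|-1)\ge n-1$. Since $\Phi(B)\ge|B|-1$, we get $\Phi\ge n-1$. Next choose $v$ with $d(v,o)>\eta L$, and let $\tau_j$ be the largest distance from a member of $B_j(v)$ to its centre. Then $2\sum_{j=1}^k\tau_j\ge\eta L$, while $\Phi\ge\sum_j\tau_j^3/(8R^2)$ by Lemma 3. By convexity,
$$\Phi\ge c\big(n+L^3/(kR)^2\big).\tag{8}$$

We will prove that, for a sufficiently large constant $\Gamma\ge8^4$,
$$K^*\le K:=\Gamma\big(n+\Phi+L^3/R^2\big).\tag{9}$$
Together with (8), this gives $K^*\le Ck^2\Phi$, as required.

Suppose (9) fails, and define $\ell_j$ by (3) with this $K$. By Lemma 1, $\ell_j<L$ for all $j\le k$. We also have $\kappa\ell_j\ge\kappa\ell_0^2\ge\Gamma$, $\kappa R\ge\Gamma$ and $\Lambda\ge\Gamma L$. Hence $\ell_{j+1}\ge\sqrt\Gamma\,\ell_j\ge64\,\ell_j$.

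Call $v$ *close* at level $j$ if it lies within $\eta\ell_j$ hops of the centre of $B_j(v)$. All nodes are close at level $0$. Fewer than $n/2$ are close at level $k$, because all chains end in one group and $\ell_k<L$. Call $v$ *lost* at step $j$ if it is close at level $j$ but not at level $j+1$. We claim that the number of nodes lost at step $j$ is at most
$$C\,n\,(\Phi_j+\Phi_{j+1})/K,\tag{10}$$
with $C$ independent of $\Gamma$. The total number lost is then at most $2Cn/\Gamma$, which is a contradiction for large $\Gamma$.

To prove (10), write $\ell=\ell_j$ and $\ell'=\ell_{j+1}$. For a lost node $v$, write $B=B_j(v)$ and $B'=B_{j+1}(v)$. By (1), at most $C\ell^2/\ell_0^2$ lost nodes share the same $B$. Recall that $\kappa\ell_0^2=K/n$.

*Case 1: $\ell'$ equals $\kappa\ell^2$ or $\sqrt{\kappa R}\,\ell$.* Then $\phi(\ell')\ge\kappa\ell^2$. By the triangle inequality,
$$d(z_B,u_B)+d(u_B,z_{B'})>\eta(\ell'-\ell)\ge\eta\ell'/2.$$
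So the exit $u_B$ contributes at least $\phi(\eta\ell'/4)\ge\eta^2\kappa\ell^2/16$ to $\Phi_j+\Phi_{j+1}$. Exits are distinct, so at most $C(\Phi_j+\Phi_{j+1})/(\kappa\ell^2)$ groups $B$ occur. Multiplying by $C\ell^2/\ell_0^2$ gives (10).

*Case 2: $\ell'=\Lambda^{2/3}\ell^{1/3}$.* Put $D=\sqrt{\ell\ell'}$. Then
$$\ell\le D\le\ell'/8,\qquad D^3=\Lambda\ell^2,\qquad \ell'^{\,2}=\Lambda D.$$
If $d(z_B,u_B)>\eta D$, Lemma 3 gives $\Phi(B)\ge\eta^3\kappa\ell^2/8$. The lost nodes of such groups are counted as in Case 1.

Every other lost node satisfies $d(v,u_B)\le2\eta D$, and hence $d(u_B,z_{B'})\ge\eta\ell'/4$. Among the exits of these nodes, choose a maximal set $X$ whose pairwise distances exceed $2\eta D$. Apply Lemma 3 at each point of $X$, in its level-$(j+1)$ group, with $\sigma=\eta D$ and $\tau=\eta\ell'/4$. The balls of radius $\sigma$ around these points are disjoint, so
$$\Phi_{j+1}\ge|X|\,\frac{\eta^3D\,\ell'^{\,2}}{64R^2}=|X|\,\frac{\eta^3\kappa D^2}{64}.$$
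By maximality, each of these lost nodes lies within $4\eta D\le D$ hops of $X$. By (1), their number is at most $C|X|D^2/\ell_0^2=O(n\Phi_{j+1}/K)$. This proves (10), and with it the theorem. ∎

### B. Proof of Theorem 2

**Upper bound.** We analyze the street scheme for a general top side $L'=2^P$. By (5), $e'\ge\max\{e+1,5e/4\}$ while $e\le P/2$, and $P-e'\le\frac34(P-e)$ afterwards. So there are $O(\log\log n)$ levels.

The first level costs $O(n)$, using a star in each box. Consider the level from $a$ to $a'$, and root each group at the corner of its cell. The paths for Lemma 2 are as follows.

- If $a'\le s$, each member uses a single edge.
- If $a\le s<a'$, it steps to the hub of its $s$-cell and then follows hubs.
- If $a>s$, it follows its street to the left or bottom side of the cell, and then follows that side.

In each case a member costs $O(\phi(a'))$. Since $|S(a)|=O\big(L^2/a^2+L^2/(aR)\big)$ and $\phi(a')\le(a'/a)^2\phi(a)$, the level costs
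$$O\Big(L^2\Big(\frac{a'}a\Big)^2\Big(\frac1a+\frac a{R^2}\Big)\Big)=O\Big(L^2\Big(\frac1{\sqrt a}+\frac{\sqrt{aL'}}{R^2}\Big)\Big).$$
Here we used $(a'/a)^2\le4\min\{a,L'/a\}^{1/2}$, which follows from (5). The values of $a$ are distinct powers of two below $L'$, so the total cost rate is
$$O\big(n+L^2L'/R^2\big).\tag{11}$$
Taking $L'=L$ gives the upper bound.

**Lower bounds.** The term $n$ comes from (8) in part 1 and from the broadcast in part 2. For the other term, put $\tau=\eta L/2$ and $U=\{v:d(v,o)\ge2\tau\}$. Use the input $x=\mathbb 1_U$, for which $x_{\rm av}\ge1/2$.

In part 1, exact averaging on the groups gives output at least $1/2$. In part 2, with probability at least $3/4$, the exchanges performed give output at least $1/4$. An exchange between $u$ and $v$ is exact averaging on a two-node group with gap $1$ and cost rate $d(u,v)$. Both parts therefore follow from this claim:

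> If exact averaging on a finite sequence of groups, each of range $R$ and gap at least $1$, turns the reweighted input into a value of at least $1/4$ at $o$, then their total cost rate $\mathcal C$ is $\Omega(L^3/R^2)$.

Start with unit mass at $o$, and average the mass $\mu$ over the same groups in reverse order. Averaging matrices are symmetric, so the output is the inner product of the final $\mu$ with the reweighted input. Hence the final $\mu$ satisfies $\mu(U)\ge1/(4C_0)$.

Let $g(v)=\min\{\tau,\max\{0,d(v,o)-\tau\}\}$. Then $\langle\mu,g\rangle$ rises from $0$ to at least $\tau/(4C_0)$. Only groups on which $g$ is not constant can change it; call these *active*.

An active group contains a node more than $\tau$ hops from $o$. If it also contains a node within $\tau/2$ hops of $o$, then some member is at least $\tau/4$ hops from its centre, and Lemma 3 proves the claim. Assume that this never happens. Apply the sharing bound in the graph that joins nodes at most $R$ hops apart. It shows that every member of an active group always has mass at most $\beta=2R/\tau$.

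Let $\psi(m)=2\beta m-m^2$ for $0\le m\le\beta$, and $\psi(m)=\beta^2$ for $m>\beta$. The potential $\sum_v\psi(\mu_v)$ lies in $[0,2\beta]$, and by concavity no averaging decreases it. Let $Q_B$ restrict a vector to $B$ and subtract its mean on $B$. An active group raises the potential by exactly $\|Q_B\mu\|^2$, where $\mu$ is the mass just before it is averaged. These quantities therefore sum to at most $2\beta$.

The same group changes $\langle\mu,g\rangle$ by at most $\|Q_B\mu\|\,\|Q_Bg\|$. Since $g$ is $1$-Lipschitz and the gap is at least $1$,
$$\|Q_Bg\|^2\le\sum_{\{u,v\}}w_{uv}d(u,v)^2\le R\,\mathcal C(B)/2.$$
By Cauchy–Schwarz, $\tau/(4C_0)\le\sqrt{\beta R\,\mathcal C}$. Thus $\mathcal C\ge\tau^3/(32C_0^2R^2)$. ∎

### C. Proof of Theorem 3

For part 2, note that $M(k,R)\ge M(k,2L)$. When $R=2L$ we have $L^3/R^2\le n$, so (8) and (9) give $\Phi\ge cK^*$. Finally, $K^*\ge K_{k00}=L\sqrt n\,n^{1/(2^{k+1}-2)}$.

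The lower bound in part 1 is (8). For the upper bound, let $m$ be the largest power of two with $m\le k/24$ and $m^2\le L$. Either $m>k/48$ or $4m^2>L$, so it suffices to achieve cost rate $O(n+L^3/(mR)^2)$.

Run the street scheme up to side $L'=L/m^2$. This takes at most $k/2$ levels if $C$ is large, and by (11) it is within budget. The corners of the $L'$-cells then multiply their values by $(L'/L)^2$, and all other nodes multiply by zero. It remains to add up the values at these corners.

For $a=L',2L',\dots,L/2$, merge the four corners of $a$-cells inside each $2a$-cell. Use two parallel horizontal moves followed by one vertical move. A move follows a straight line of sites of length $a$ and takes $b=\lceil m(a/L)^{1/3}\rceil$ levels.

To perform a move, cut the line into $\lceil a/R\rceil$ edges of at most $R$ hops. Split these into $b$ consecutive pieces, possibly empty, of at most $\lceil a/(bR)\rceil$ edges each. The pieces act as groups at successive levels. After each piece has gossiped, its far end multiplies its value by the group size, and its other members multiply by zero. Nodes outside the pieces keep their values. Simultaneous moves are disjoint, and each adds the value at its start to the value at its end.

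By Lemma 2, a move costs $O\big(a+a^3/(bR)^2\big)$. There are $O(L^2/a^2)$ moves at scale $a$, so that scale costs
$$O\Big(\frac{L^2}a+\Big(\frac aL\Big)^{1/3}\frac{L^3}{(mR)^2}\Big).$$
The sum over $a$ is $O(n+L^3/(mR)^2)$. The number of levels used is $\sum_a2b\le8m+4\log_2m\le12m\le k/2$. Any remaining levels consist of singletons. ∎

### D. Proof of Theorem 4

There are at most $kn$ groups. Given the past, each meets its accuracy with probability at least $1-\epsilon$. So all of them do with probability at least $1-kn\epsilon$. Assume this event.

During the street levels, the Euclidean norm of the state is at most $C_0\|x\|$. Each such level therefore leaves every value within $C_0\epsilon\|x\|$ of its group mean. Exact averaging does not increase the maximum norm, so the accumulated error at any node is at most $C_0k\epsilon\|x\|$.

Every other level collects the sum of each group at one node. If $z$ is the state before such a level, the error in the sum of a group $B$ is at most $|B|\,\epsilon\|z_B\|\le n\epsilon\|z_B\|_1$. Thus the level changes the total by at most $n\epsilon\|z\|_1$, and multiplies $\|z\|_1$ by at most $1+n\epsilon$.

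Before the first such level, $\|z\|_1\le C_0\|x\|$. Together these levels add an error of at most
$$\big((1+n\epsilon)^k-1\big)C_0\|x\|\le2C_0kn\epsilon\|x\|.$$
Hence $\sqrt n\,|y-x_{\rm av}|\le3C_0kn^{3/2}\epsilon\|x\|$. ∎

### E. Must every group converge?

One might hope to save messages by letting a later level remove an error that an earlier level has left behind. Theorem 5 says that, for a fixed scheme run to high accuracy, this gains at most a factor $k$. In this subsection and in the appendix, constants may depend on the network, the scheme and the input $x$, but not on $t$. We need the following lemma, which is proved in the appendix.

**Lemma 4.** *Let $W_B$ be the random matrix of gossip on a non-singleton group $B$ run for time $t\ge2$. There is $c_B>0$, depending only on the overlay and its rates, such that for all vectors $f,g$,*
$$\operatorname{Var}(f^TW_Bg)\ge c_B\,e^{-\lambda_Bt}(f^TQ_Bg)^2.$$

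*Proof of Theorem 5.* For each input $x$ the output $y$ is bounded. Hence $\mathbb E(y-x_{\rm av})^2=O(e^{-\gamma t})$ along the given times. Since $\mathbb EW_j\to\Pi_j$, the scheme is valid.

Call a non-singleton group *slow* if its gap is less than $\gamma/k$, and break every slow group into singletons. We show that the resulting scheme is still valid. Multiplying its rates by $k/\gamma$ then normalizes it, which proves the theorem.

Extend $Q_B$ and $W_B$ by zero outside $B$. Breaking up the slow groups replaces $\Pi_j$ by $\Pi_j+\sum_BQ_B$, where the sum is over the slow groups of level $j$. Suppose this changes the output for some $x$, and expand the product in (2). Then there are a nonempty set $J$ of levels, and a slow group $B_j$ for each $j\in J$, with the following property. The expression (2), with $Q_{B_j}$ in place of $W_j$ for $j\in J$ and $\Pi_j$ elsewhere, has a value $Z\ne0$.

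Now expand the actual output using $W_j=\mathbb EW_j+\sum_B(W_B-\mathbb EW_B)$. The clocks of different groups are independent, so the terms of the expansion are uncorrelated, as in Hoeffding's decomposition [12]. Let $Z_t$ be the term with $W_{B_j}-\mathbb EW_{B_j}$ for $j\in J$ and $\mathbb EW_j$ elsewhere.

Apply Lemma 4 at each level of $J$ in turn, conditioning on the remaining random factors, and then use $\mathbb EW_j\to\Pi_j$. We obtain
$$\operatorname{Var}y\ge\mathbb EZ_t^2\ge c\,\exp\Big(-t\sum_{j\in J}\lambda_{B_j}\Big)\big(Z+o(1)\big)^2.$$
Since $\sum_{j\in J}\lambda_{B_j}<\gamma$, this contradicts $\operatorname{Var}y=O(e^{-\gamma t})$. ∎

## VI. Evaluation of the Exponents

The table lists the optimal exponent (6) on the grid, next to the exponent in the upper bound of [1]. The entries are calculated from the formulas; we have run no simulations.

| $k$ | $R=1$ | $R=n^{1/4}$ | $R=n^{1/3}$ | $R=n^{1/2}$ | Bound of [1], $R=O(n^{1/3})$ |
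|---|---|---|---|---|---|
| 1 | $2$ | $7/4$ | $5/3$ | $3/2$ | $2$ |
| 2 | $8/5$ | $5/4$ | $11/9$ | $7/6$ | $5/3$ |
| 3 | $26/17$ | $9/8$ | $23/21$ | $15/14$ | $13/9$ |
| 4 | $80/53$ | $47/44$ | $47/45$ | $31/30$ | $35/27$ |

At range $n^{1/3}$, two optimal levels already beat the bound of [1] for four levels.

The entry $8/5$ shows what the spines achieve. Take $R=1$ and first-level cells of side $a$, which cost $na^2$. If the leaders stay on the top rows of their own cells, the second level has $n/a$ nodes and costs $n^2/a$. The best total is then $n^{5/3}$. Spines of length $h$ add $nh^3/a^2$ to the first level, but reduce the second to $n^2/h$. With $a=n^{3/10}$ and $h=n^{2/5}$, all three terms equal $n^{8/5}$. By Theorem 1, no other shape gives a smaller order.

## VII. Practical Considerations

**Why not aggregate along a spanning tree?** A tree needs only $2(n-1)$ messages, but its transmissions must occur in a prescribed order. In a scheme, the order within each level is left to independent clocks, and only the levels are ordered. Our lower bounds measure the price of working with pairwise averages and few levels. They do not apply to protocols with other primitives, or to those that copy intermediate results between nodes.

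**What must a node know?** It needs its overlay neighbours, clock rates and reweighting factors. On the grid these are determined by its coordinates and by $n$, $k$ and $R$. On a random geometric graph they also depend on the box populations. They do not depend on the data, so one set-up serves repeated computations. We have not charged for this set-up or for synchronization.

**Is the load balanced?** We make no such claim. Lemma 2 gives the highest rates to edges near the roots, and the theorems concern only the total number of transmissions.

## VIII. Discussion and Future Work

The cost of multiscale gossip is governed by the map (3). Its three terms correspond to sending values directly, diffusing them over a lattice of hubs, and diffusing them along sparse lines of relays. For plain schemes on the grid, linear cost takes $\Theta(\log\log n)$ levels and range of order $n^{1/4}$, and both can be achieved at once.

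Some questions remain open. When $k$ grows but stays below $C\log\log n$, our bounds differ by a factor $O(k^3)$. For fixed $k$, the lower bound of Theorem 1 covers plain schemes, but the comb scheme reweights at every level, and we do not know whether plain schemes always attain (6). Finally, Theorem 5 keeps the scheme fixed as the accuracy increases. It would be interesting to know whether rates tuned to one moderate accuracy can make a single level imitate several.

## Appendix: Proof of Lemma 4

For an overlay edge $e=\{u,v\}$, let $b_e$ be the vector with entries $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. The exchange on $e$ has matrix $H_e=I-\frac12b_eb_e^T$. A *word* is a finite product of such matrices, possibly empty. Put $T=e^{-(t-2)\mathcal L/2}$, and let $m$ and $\sigma^2$ be the mean and variance of $f^TW_Bg$.

Condition on prescribed sequences of exchanges during $[0,1]$ and $[t-1,t]$, with words $X$ and $Y$. This event has a positive probability that does not depend on $t$, and the conditional mean of $f^TW_Bg$ is $f^TYTXg$. Hence
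$$|f^TYTXg-m|\le C_{X,Y}\,\sigma,\tag{12}$$
with $C_{X,Y}$ independent of $t$, $f$ and $g$.

Any two edges $e,e'$ are joined by a sequence of edges in which consecutive ones share exactly one node. The vectors of consecutive edges have inner product $\pm1$. So the product of the matrices $I-H$ along the sequence is a nonzero multiple of $b_eb_{e'}^T$. Expanding this product writes $b_eb_{e'}^T$ as a linear combination of words whose coefficients sum to zero.

Use such combinations on both sides of $T$. The mean $m$ cancels, and (12) gives, for all edges $e,e',e''$,
$$|f^Tb_e|\cdot\big(b_{e'}^TTb_{e'}\big)\cdot|b_{e''}^Tg|\le C\sigma .$$
The vectors $b_e$ span the range of $Q_B$. We can therefore choose $e$ and $e''$ with $|f^Tb_e|\ge c\|Q_Bf\|$ and $|b_{e''}^Tg|\ge c\|Q_Bg\|$. We can also choose $e'$ so that $b_{e'}$ is not orthogonal to a fixed eigenvector for $\lambda_B$. The spectral decomposition of $T$ then gives $b_{e'}^TTb_{e'}\ge ce^{-\lambda_Bt/2}$. Thus
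$$\sigma\ge c\,e^{-\lambda_Bt/2}\|Q_Bf\|\,\|Q_Bg\|\ge c\,e^{-\lambda_Bt/2}\,|f^TQ_Bg|,$$
where $c$ depends only on the overlay and its rates. ∎
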